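# Aggregating Sources Without Target Labels: Target Shift Is Enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-source domain adaptation must decide which sources to trust. When label distributions and class-conditional distributions both differ, one unlabeled target sample cannot settle this. We show that the problem becomes solvable when the target data come in batches whose class frequencies fluctuate independently with a common law. The target accuracy of every candidate classifier can then be estimated, up to a renaming of its outputs and a scale factor shared by all candidates. We assume nothing about the class conditionals, and neither the class proportions nor their law need be known. For $k$ classes and fixed precision, $O(\log k)$ batches suffice, and this order is necessary. Earlier identification results need at least $k$ batches together with anchor or rank conditions. When the law is known and has a bounded density, choosing the better of two sources to within $\varepsilon$ takes $\exp(\tilde\Theta(\varepsilon^{-1/3}))$ batches in the worst case. The rate is parametric when each predicted class has a clear majority.

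## 1. Introduction

Domain adaptation (DA) uses labeled sources $\mathcal S_1,\dots,\mathcal S_T$ to predict on a target $\mathcal T$. A poor source can do harm, so the learner needs a way to compare the models that the sources suggest.

Shui et al. (2021) argued that this comparison should use class-conditional distributions, because marginals can mislead. For example, let $x$ be uniform on $\{0,1\}^2$ in all domains. Let $\mathcal S_1$ and $\mathcal T$ label $x$ by its first coordinate, and let $\mathcal S_2$ use the second. The marginals coincide, yet only $\mathcal S_1$ is useful.

Their criterion, a conditional Wasserstein distance, requires target labels. Without labels, they assume generalized label shift (GLS) and substitute a reweighted marginal distance. Their Lemma 1 equates the two distances, but its proof exchanges a sum with a supremum and gives only an inequality. In the example, the marginal distance is zero for both sources. Selecting sources without labels therefore needs some further information.

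We show that target shift itself supplies it. Target data usually come from several days or sites, and class frequencies vary between them. In the example, the size of a class predicted by the first source follows one true class. The size of a class predicted by the second follows the average of two, and so fluctuates differently. In general, the histogram of a predicted class's size across batches determines its purity. The purity can be read from *the smallest complex zero of the histogram's moment generating function*.

This has three consequences.

**No condition on the class conditionals.** Target classes may overlap arbitrarily, be linearly dependent, and differ arbitrarily from those of the sources. Our assumption concerns only how their frequencies fluctuate.

**Exponentially fewer batches than classes.** The number of batches grows as $\log k$. We prove that this is necessary, and we find the optimal exponent in the precision.

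**One rule for three scenarios.** The same statistic aggregates sources in limited-label, unsupervised and partial DA.

## 2. Related Work

Appendix A credits the ideas used in the proofs.

**Multi-Source DA.** With $n_0$ target labels, Mansour et al. (2021) compete with the best mixture of sources at an additional cost $\tilde O(\sqrt{T/n_0})$, and prove a nearly matching lower bound. Chakraborty and Maity (2026) study the statistical cost of adapting to multiple sources. Without target labels, adaptation is impossible in general (Ben-David et al., 2010).

**Target-Shifted DA.** Lipton et al. (2018) correct label shift when source and target share their conditionals. Tachet des Combes et al. (2020) require this only in a representation. Their sufficient conditions involve the target's clusters or its error, which are unobserved.

**Learning From Several Unlabeled Sets.** With known proportions, two sets suffice for binary labels (Lu et al., 2019; see Kumagai et al., 2026, for distribution shift). The multiclass method of Tang et al. (2022) needs a proportion matrix of rank $k$. With unknown proportions, Katz-Samuels et al. (2019) assume joint irreducibility and Roberts et al. (2022) assume an anchor region for each class. Both need at least $k$ sets. Spectral topic models use random proportions, as we do, but need linearly independent conditionals and at least $k$ documents (Anandkumar et al., 2012). We impose independence, which the anchor-based results do not need. In exchange, we remove every condition on the conditionals and reduce $k$ to $\log k$.

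**Risk Estimation Without Labels.** Existing guarantees use known label proportions with a noise model (Donmez et al., 2010), or conditionally independent views of the input (Steinhardt and Liang, 2016).

## 3. Problem Setup and Theoretical Insights

Let the labels be $[k]$, with $k\ge2$, and let $\mathcal T(x,y)$ be any target distribution. The sources provide a family $\mathcal H$ of classifiers $h:\mathcal X\to[k]$, fixed before the target data are drawn. Let $d$ be the logarithm of the largest number of labelings that $\mathcal H$ induces on $n$ points. For one model per source, $d\le\log T$. For all class-wise linear combinations of $T$ source scores, $d=O(kT\log(nk))$.

Write $R_{\mathcal T}(h)=\mathcal T(h(X)\neq Y)$. The mass and the composition of predicted class $j$ are
$$\mu_j=\mathcal T(h(X)=j),\qquad p^j=\mathcal T(Y=\cdot\mid h(X)=j).$$
If $\mu_j=0$, let $p^j$ be a point mass. Unlabeled data cannot reveal the names of the classes, so we study the **renamed risk**
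$$R^\circ(h)=\min_{\sigma:[k]\to[k]}R_{\mathcal T}(\sigma\circ h)=1-\sum_j\mu_j\|p^j\|_\infty .$$
We call $h$ **correctly named** if $R^\circ(h)=R_{\mathcal T}(h)$. This means that $j$ is a most frequent true class among the points predicted as $j$.

**Target-shifted batches.** There are $m$ batches. In batch $i$, the frequency of class $y$ is multiplied by an unobserved ratio $\alpha_i(y)$. These $mk$ ratios are independent with law $\nu$ on $[0,B]$, of mean one and variance $v>0$. Randomly thinning or dropping classes is an example. Put
$$Q(i,dx)=\frac1m\sum_y\alpha_i(y)\,\mathcal T(dx,y).$$
Given the ratios, we observe $n$ i.i.d. pairs (batch index, input) from a law $P$. Let $\Delta=\mathbb E\|P-Q\|_1$.

In the basic model, $P$ is $Q$ normalized, and $\Delta\le\sqrt{v/m}$. If all batches are rescaled to equal mass, then $\Delta\le(v\sum_y\mathcal T(y)^2)^{1/2}$, which is $O(k^{-1/2})$ for roughly balanced classes. Drift of the conditionals between batches can also be charged to $\Delta$. Our bounds involve
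$$\rho=\underbrace{\sqrt{\frac{\log(2\min\{k,|\mathcal H|\})}{m}}}_{\text{batches}}+\underbrace{\sqrt{\frac{d+mk}{n}}}_{\text{unlabeled sample}}+\ \Delta .$$

**The statistic.** Let $N_{ij}$ count the points of batch $i$ that $h$ assigns to $j$, and let $\hat\mu_j=\sum_iN_{ij}/n$. When $\hat\mu_j>0$, set
$$s_{ij}=\min\Big\{B,\frac{mN_{ij}}{n\hat\mu_j}\Big\},\qquad \hat\Phi_j(z)=\frac1m\sum_{i=1}^m e^{zs_{ij}}\quad(z\in\mathbb C).$$
For a moment generating function $f$, let $\omega(f)=1/\min\{|z|:f(z)=0\}$, with $\omega(f)=0$ if $f$ has no zero. Define
$$\hat V(h)=\sum_j\hat\mu_j\,\omega(\hat\Phi_j).\tag{1}$$
This uses only the counts and the bound $B$. Finally, let $\phi(z)=\int e^{za}\nu(da)$ and $w=\omega(\phi)$.

**Theorem 1 (unknown law).** *We have $v/(4B)\le w\le B/\pi$. For every target $\mathcal T$ and every family $\mathcal H$, the following hold.*

*(a) For every $\varepsilon\in(0,1)$, with $C$ depending only on $B$,*
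$$\mathbb E\sup_{h\in\mathcal H}\big|\hat V(h)-w\,(1-R^\circ(h))\big|\le\varepsilon+Ce^{8B/\varepsilon}\rho .$$

*(b) Suppose the zeros of $\phi$ of least modulus are simple. Fix $\gamma\in(0,\frac12]$ and let*
$$u=\sup_{h\in\mathcal H}\ \sum_{j:\ \|p^j\|_\infty<1/2+\gamma}\mu_j .$$
*Then the same expectation is at most $C\rho+Bu$, with $C$ depending only on $\nu,B,\gamma$.*

**Discussions.** (1) The unknown factor $w$ is the same for all classifiers, so $\hat V$ ranks them. At fixed precision, $m=O(\log k)$ batches and $n=O(d+k\log k)$ unlabeled points suffice in the basic model. No class frequency, margin or condition number enters.

(2) The mechanism is a factorization. The relative size of a predicted class with composition $p$ is $\langle\alpha_i,p\rangle$. By independence, its moment generating function satisfies
$$\Phi_p(z)=\prod_y\phi(p_yz),\qquad\text{so}\qquad\omega(\Phi_p)=w\|p\|_\infty .\tag{2}$$
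If each batch keeps each class with probability one half, then $\Phi_p(z)=e^z\prod_y\cosh(p_yz)$. Its smallest zeros are $\pm i\pi/(2\|p\|_\infty)$.

(3) Every two-valued law and every uniform law has simple zeros. For these laws, (b) gives a parametric rate when each predicted class has a clear majority.

(4) The classes may have different laws $\nu_y$ on $[0,B]$, each of mean one. The proof of (a) is unchanged, and $\hat V(h)$ then estimates $\sum_j\max_y w_y\mathcal T(Y=y,h(X)=j)$. This is proportional to the renamed accuracy under the label distribution proportional to $w_y\mathcal T(y)$.

**The optimal number of batches.** Knowing $\nu$ removes the scale factor and improves the dependence on $\varepsilon$.

**Theorem 2 (known law).** *For every $\varepsilon\in(0,\frac12]$ there is an estimator $\hat R$, using $\nu$, $B$ and the counts, such that for every $\mathcal T$ and $\mathcal H$,*
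$$\mathbb E\sup_{h\in\mathcal H}|\hat R(h)-R^\circ(h)|\le\varepsilon+\exp\!\big(C\varepsilon^{-1/3}\log(1/\varepsilon)\big)\,\rho .$$
*The constant $C$ depends only on $\nu$ and $B$.*

Both the exponent $1/3$ and the growth in $\log k$ are necessary, even with unlimited unlabeled data.

**Theorem 3 (lower bounds).** *Let the learner know $\nu$ and $Q$ exactly and output any classifier $\hat h$.*

*(a) Suppose $\nu$ has a bounded density. There are $c,\varepsilon_0>0$ such that the following holds whenever $\varepsilon<\varepsilon_0$, $k\ge4\varepsilon^{-1/3}$ and $m\le\exp(c\varepsilon^{-1/3})$. There are two targets and two classifiers $h_1,h_2$, correctly named on both, such that every learner has*
$$\mathbb E R_{\mathcal T}(\hat h)\ge\min\{R_{\mathcal T}(h_1),R_{\mathcal T}(h_2)\}+\varepsilon$$
*on one of the targets.*

*(b) Let $\nu,k,m$ be arbitrary, let $\eta\in(0,1)$, and also reveal all the ratios. On a sufficiently large finite $\mathcal X$, every learner has a target of Bayes risk at most $\eta$ on which*
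$$\mathbb E\big[1-R^\circ(\hat h)\big]\le\frac{m\log(1/\eta)+1}{\log k}.$$

**Discussions.** (1) For two sources, the first term of $\rho$ does not involve $k$. Consider the basic model, a known law with bounded density, and any $k\ge4\varepsilon^{-1/3}$. Theorems 2 and 3(a) show that choosing between two correctly named source models takes between $\exp(c\varepsilon^{-1/3})$ and $\exp(C\varepsilon^{-1/3}\log(1/\varepsilon))$ batches.

(2) The role of $\eta$ in (b) is real. If the Bayes risk is zero and $\nu$ has a density, two batches identify the classes, since their density ratio almost surely takes a different value on each class. Any fixed positive noise level raises the requirement to $\Omega(\log k)$.

## 4. Practical Algorithm

**Source Selection Rule.**

1. Run each candidate $h$ on the unlabeled batches and record the counts $N_{ij}$.
2. For each predicted class, locate the smallest zero of the one-variable function $\hat\Phi_j$.
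3. Return the candidate $\hat h$ with the largest score (1).

If $\nu$ is known, one can minimize $\hat R$ instead.

**Training Rule.** For a parametrized family, moments are easier to optimize than zeros. Let $\hat\kappa_r(j)$ be the $r$-th cumulant of the empirical law of $s_{1j},\dots,s_{mj}$, and put
$$\hat V_r(h)=\sum_j\hat\mu_j\,|\hat\kappa_r(j)|^{1/r}.$$

**Proposition 4.** *Let $r\ge2$ and suppose the $r$-th cumulant of $\nu$ is nonzero. A maximizer $\hat h$ of $\hat V_r$ satisfies*
$$\mathbb E R^\circ(\hat h)\le\frac r{r-1}\inf_{h\in\mathcal H}R^\circ(h)+C\rho^{1/r},$$
*with $C$ depending only on $\nu,B,r$.*

The choice $r=2$ is always allowed. Thus maximizing the total standard deviation of the predicted class sizes gives a factor-two guarantee at polynomial cost, for every target. Arbitrarily large $r$ are also available, because $\phi$ has a zero and so $\log\phi$ is not a polynomial.

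## 5. Application to the Three Scenarios

Let $\hat h$ be chosen by the selection rule. Let $\mathcal E$ be a bound of Theorem 1 divided by $w$, or the bound of Theorem 2 if $\hat R$ is used.

**Corollary 5.**

*(a) **Limited target labels.** Let $\hat\sigma$ name each predicted class of $\hat h$ by plurality vote on $n_0$ independent labeled examples from $\mathcal T$. Then*
$$\mathbb E R_{\mathcal T}(\hat\sigma\circ\hat h)\le\inf_{h\in\mathcal H}R_{\mathcal T}(h)+2\mathcal E+2\sqrt{k/n_0}.$$

*(b) **Unsupervised DA.** If the members of $\mathcal H$ are correctly named, then*
$$\mathbb E R_{\mathcal T}(\hat h)\le\inf_{h\in\mathcal H}R_{\mathcal T}(h)+2\mathcal E .$$

The label cost in (a) depends on neither the number of sources nor the complexity of $\mathcal H$. In (b), some condition on names is unavoidable, since permuting the target's labels leaves the law of the data unchanged. If every candidate has precision at least $\frac12+\gamma$ in each class it predicts, the condition holds and $u=0$ in Theorem 1(b).

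**Partial DA.** Nothing above requires $\mathcal T(y)>0$, and $\nu$ may have an atom at zero. The results therefore apply as stated when classes are missing from the target or from individual batches.

## 6. Conclusion

Independent fluctuations of class frequencies reveal the renamed risk of every classifier, whatever the class conditionals. Logarithmically many batches suffice to aggregate sources on that basis.

Three quantitative gaps remain. Our exponents for a known law differ by a logarithmic factor. For an unknown law, we place the exponent only between $1/3$ and $1$. We prove the lower bounds in $k$ and $\varepsilon$ separately, and do not show that their product is necessary. The study is theoretical, and we have not tested how nearly independent real class fluctuations are.

## Appendix A. Additional Related Work

Marcinkiewicz (1939) showed that the law of a linear form in i.i.d. non-Gaussian variables with all moments determines the magnitudes of its coefficients. Lemma 5 below is a dimension-free quantitative version for the largest coefficient. Cumulant objectives come from independent component analysis (Comon, 1994). Michelen and Sahasrabudhe (2019) study zero-free generating functions through harmonic functions, as Lemma 3 does.

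The use of Chebyshev polynomials to locate a largest root from power sums, and to build examples with matching power sums, follows Anari et al. (2018). Inequality (6) is a special case of the projection entropy theory of Feng and Hu (2009), for which we give a direct proof. The idea that $O(\log k)$ signals can distinguish $k$ classes underlies output codes (Dietterich and Bakiri, 1995). Here the code is unobserved.

## Appendix B. Proof of Theorem 1

**Proof idea.** We estimate the functions $\Phi_{p^j}$ uniformly on a disc, and then show that their smallest zeros are stable.

Write $\|f\|_R=\sup_{|z|\le R}|f(z)|$. An *mgf* means the moment generating function of a law on $[0,B]$, so that $\|f\|_R\le e^{BR}$. Constants may change between lines, and suprema are assumed measurable.

**Lemma 1.** *Every mgf $f$ has $\omega(f)\le B/\pi$. Moreover, $w\ge v/(4B)$.*

*Proof.* If $|z|<\pi/B$ and $s\in[0,B]$, then $e^{z(s-B/2)}$ has positive real part. Hence $f(z)\ne0$.

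Suppose $\phi$ has no zero in $|z|<r$. There $\log\phi$ is analytic, vanishes at $0$, and has real part at most $Br$. Carathéodory's coefficient inequality bounds its second Taylor coefficient, $v/2$, by $2Br/r^2$. Thus $r\le4B/v$. ∎

From now on, $r_0=1/w$.

### B.1 Bounding the estimation error

Define
$$\operatorname{Err}_R(h)=\sum_j\hat\mu_j\|\hat\Phi_j-\Phi_{p^j}\|_R+\|\hat\mu-\mu\|_1 .$$

**Lemma 2.** *For every $R>0$, we have $\mathbb E\sup_h\operatorname{Err}_R(h)\le Ce^{2BR}\rho$, with $C$ depending only on $B$.*

*Proof.* Let $S_{ij}=\langle\alpha_i,p^j\rangle\in[0,B]$ and $\tilde\Phi_j(z)=m^{-1}\sum_ie^{zS_{ij}}$. Note that $Q(i,\{h=j\})=\mu_jS_{ij}/m$.

*Error from the unlabeled sample.* Put $e(h)=\sum_{i,j}|N_{ij}/n-\mu_jS_{ij}/m|$. The $\ell_1$ deviation of $(N_{ij}/n)$ from its mean under $P$ is the supremum of an empirical process over the functions $(i,x)\mapsto\chi(i,h(x))$, with $\chi\in\{\pm1\}^{m\times k}$. As $h$ and $\chi$ vary, these have at most $e^d2^{mk}$ patterns on the sample. Symmetrization and Massart's lemma give
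$$\mathbb E\sup_he(h)\le2\sqrt{2(d+mk)/n}+\Delta .$$

Let $\xi=\sum_y\mathcal T(y)\,|m^{-1}\sum_i\alpha_i(y)-1|$, so that $\mathbb E\xi\le\sqrt{B/m}$. Summing the counts over $i$ gives $\|\hat\mu-\mu\|_1\le e(h)+\xi$. Clipping at $B$ cannot increase the distance to $S_{ij}$, so
$$\sum_j\frac{\hat\mu_j}m\sum_i|s_{ij}-S_{ij}|\le\sum_{i,j}\Big|\frac{N_{ij}}n-\frac{\hat\mu_jS_{ij}}m\Big|\le e(h)+B\|\hat\mu-\mu\|_1 .$$
For $|z|\le R$, the map $s\mapsto e^{zs}$ is $Re^{BR}$-Lipschitz on $[0,B]$. Also, $\|\tilde\Phi_j-\Phi_{p^j}\|_R\le2e^{BR}$. Therefore
$$\operatorname{Err}_R(h)\le Ce^{2BR}(e(h)+\xi)+G(h),\qquad G(h)=\sum_j\mu_j\|\tilde\Phi_j-\Phi_{p^j}\|_R .$$

*Error from the batches.* A linear function on the simplex attains its largest absolute value at a vertex. Symmetrization and the contraction inequality for $s\mapsto s^r$ therefore give
$$\mathbb E\sup_p\Big|\frac1m\sum_i\langle\alpha_i,p\rangle^r-\mathbb E\langle\alpha_1,p\rangle^r\Big|\le4rB^r\sqrt{\frac{2\log(2k)}m},$$
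where $p$ ranges over all probability vectors. Multiplying by $R^r/r!$ and summing over $r\ge1$ yields
$$\mathbb E\sup_hG(h)\le4BRe^{BR}\sqrt{2\log(2k)/m}.$$

For a fixed $h$, the same expansion with a variance bound gives $\mathbb EG(h)\le e^{BR}/\sqrt m$. Changing one batch changes $G(h)$ by at most $2e^{BR}/m$. For finite $\mathcal H$, the bounded differences inequality then gives
$$\mathbb E\max_hG(h)\le e^{BR}\big(1+\sqrt{2\log|\mathcal H|}\big)/\sqrt m .$$
Take the better of the two bounds. ∎

### B.2 Stability of the smallest zero

**Lemma 3.** *For mgfs $f,g$ and $\varepsilon>0$,*
$$|\omega(f)-\omega(g)|\le\varepsilon+Be^{6B/\varepsilon}\|f-g\|_{1/\varepsilon}.$$

*Proof.* By symmetry it suffices to treat $a=\omega(f)>\omega(g)+\varepsilon$. Take a zero $z_*$ of $f$ with $|z_*|=1/a<1/\varepsilon$.

Let $r=(a+\varepsilon)/a^2$. Then $r\le1/(a-\varepsilon)$, so $g$ has no zero on $|z|\le r$. There, $U=Br-\log|g|$ is nonnegative and harmonic, with $U(0)=Br$. Harnack's inequality gives
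$$U(z_*)\le Br\,\frac{r+1/a}{r-1/a}\le\frac{2B}a\cdot\frac{3a}\varepsilon=\frac{6B}\varepsilon .$$
Hence $\|f-g\|_{1/\varepsilon}\ge|g(z_*)|\ge e^{-6B/\varepsilon}$. The claim follows because $\omega(f)\le B$. ∎

**Lemma 4.** *Suppose the smallest zeros of $\phi$ are simple, and let $a=\|p\|_\infty\ge\frac12+\gamma$. Then every mgf $g$ satisfies $|\omega(g)-wa|\le C\|g-\Phi_p\|_{3r_0}$, with $C$ depending only on $\nu,B,\gamma$.*

*Proof.* Let $Z$ be the finite set of zeros of $\phi$ of modulus $r_0$. Choose $\kappa\in(0,\gamma]$ so that $|\zeta|\le(1+\kappa)r_0$ contains no other zero. By simplicity, $|\phi(\zeta)|\ge c\operatorname{dist}(\zeta,Z)$ on this disc.

Let $|az|\le(1+\kappa)r_0$, which implies $|z|\le3r_0$. Every entry of $p$ other than the largest is at most $(1-2\gamma)a$. For such an entry, $|p_yz|\le(1-\gamma)r_0$, and hence $|\phi(p_yz)|\ge e^{-Cp_y|z|}$. Multiplying these bounds gives
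$$|\Phi_p(z)|\ge c_1\operatorname{dist}(az,Z).$$

Put $t=2\|g-\Phi_p\|_{3r_0}/c_1$, and assume $t>0$, since the case $t=0$ is immediate. Suppose that $t$ is smaller than $\kappa r_0$ and than half the least distance between points of $Z$. Every zero of $g$ in the disc has $\operatorname{dist}(az,Z)\le t/2$. For $z_0\in Z$, Rouché's theorem on the circle $|az-z_0|=t$ shows that such a zero exists. Thus $|1/\omega(g)-r_0/a|\le t/a$, which gives the claim. For larger $t$, the claim follows from Lemma 1 after increasing $C$. ∎

### B.3 Completing the proof

By (2) and Lemma 1,
$$\big|\hat V(h)-w(1-R^\circ(h))\big|\le\sum_j\hat\mu_j\,|\omega(\hat\Phi_j)-\omega(\Phi_{p^j})|+B\|\hat\mu-\mu\|_1 .$$
Lemma 3 bounds the right side by $\varepsilon+Be^{6B/\varepsilon}\operatorname{Err}_{1/\varepsilon}(h)$. Lemma 2 then gives (a).

For (b), apply Lemma 4 to the classes with $\|p^j\|_\infty\ge\frac12+\gamma$. The others have total $\hat\mu$-mass at most $u+\|\hat\mu-\mu\|_1$. The right side is therefore at most $C\operatorname{Err}_{3r_0}(h)+Bu$, and Lemma 2 applies again. ∎

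## Appendix C. Proof of Theorem 2

**Proof idea.** Let $a$ be the largest entry of $p$. Evaluating at the smallest zero detects a change of $\varepsilon$ in $a$ at precision $\exp(-\tilde O(1/a))$. A Chebyshev polynomial detects it at precision $\exp(-\tilde O(\sqrt{a/\varepsilon}))$. The two costs meet at $a=\varepsilon^{1/3}$.

**Lemma 5.** *Let $\varepsilon\in(0,\frac12]$ and $R=r_0\varepsilon^{-1/3}$. If probability vectors $p,p'$ satisfy $\|p\|_\infty\ge\|p'\|_\infty+\varepsilon$, then*
$$\delta:=\|\Phi_p-\Phi_{p'}\|_R\ge\exp\!\big(-C\varepsilon^{-1/3}\log(1/\varepsilon)\big),$$
*with $C$ depending only on $\nu$.*

*Proof.* Let $a=\|p\|_\infty\ge\varepsilon$. List the zeros of $\phi$ with multiplicity as $z_0,z_1,\dots$, where $|z_0|=r_0$.

**Case 1: $a\ge\varepsilon^{1/3}$.** The point $z_0/a$ lies in $|z|\le R$ and is a zero of $\Phi_p$. For $0\le s<1$,
$$-\log|\phi(sz_0)|\le C\log\frac1{1-s}.$$
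Indeed, the left side is continuous, is $O(s)$ near zero, and comes from a zero of finite order at $s=1$.

By convexity, $\log\frac1{1-s}\le s\log(e/\varepsilon)$ for $0\le s\le1-\varepsilon$. Apply this to each $s=p'_y/a$ and sum:
$$-\log|\Phi_{p'}(z_0/a)|\le Ca^{-1}\log(e/\varepsilon).$$
This proves the lemma in Case 1.

**Case 2: $a<\varepsilon^{1/3}$.** Write $s=a\varepsilon^{-1/3}<1$.

*Step 1: power sums.* Hadamard's factorization theorem gives
$$\phi(z)=e^{z}\prod_l(1-z/z_l)e^{z/z_l},\qquad\sum_l|z_l|^{-2}<\infty .$$
Define points in the closed unit disc by
$$\zeta_{yl}=\frac{p_yz_0}{az_l},\qquad \zeta'_{yl}=\frac{p'_yz_0}{az_l}.$$
One of the $\zeta_{yl}$ equals $1$. Both $\sum|\zeta_{yl}|^2$ and $\sum|\zeta'_{yl}|^2$ are at most $C/a\le C/\varepsilon$. For $r\ge2$, the coefficient of $z^r$ in $\log\Phi_p$ is $-r^{-1}(a/z_0)^r\sum\zeta_{yl}^r$, and likewise for $p'$.

On $|z|\le R/2$, all arguments $p_yz$ and $p'_yz$ have modulus at most $r_0/2$. Hence $|\log\Phi_p|$ and $|\log\Phi_{p'}|$ are at most $CR$ there. If $\delta e^{CR}>\frac12$, the lemma holds. Otherwise $|\Phi_p/\Phi_{p'}-1|\le\delta e^{CR}\le\frac12$, so the two logarithms differ by at most $2\delta e^{CR}$. Cauchy's estimate gives
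$$\Big|\sum\zeta_{yl}^r-\sum(\zeta'_{yl})^r\Big|\le2r\,\delta e^{CR}(2/s)^r\qquad(r\ge2).\tag{3}$$

*Step 2: a separating polynomial.* Only finitely many ratios $z_0/z_l$ have modulus above $\frac12$. Hence there is $c_0\in(0,1)$, depending only on $\nu$, such that each $\zeta_{yl}$ or $\zeta'_{yl}$ outside the interval $[0,1]$ is at distance at least $c_0$ from $1$. Such a point satisfies $|(1+\zeta)/2|^2\le1-c_0^2/4$.

Fix an integer $K$ with $5(1-c_0^2/4)^{K/2}\le1$. Put $\tau=\varepsilon/(2a)\le\frac12$ and
$$F(\zeta)=\zeta^2\;\mathsf T_L\!\Big(\frac\zeta{1-\tau}\Big)\Big(\frac{1+\zeta}2\Big)^{KL},$$
where $\mathsf T_L$ is the Chebyshev polynomial of degree $L$. Recall that $|\mathsf T_L|\le1$ on $[-1,1]$, that $\mathsf T_L\ge1$ on $[1,\infty)$, and that $|\mathsf T_L|\le5^L$ on the disc of radius two. It follows that:

- $|F(\zeta)|\le|\zeta|^2$ at each of our points outside $(1-\tau,1]$. This includes every $\zeta'_{yl}$.
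- $F\ge0$ on $(1-\tau,1]$.
- $F(1)\ge\mathsf T_L(1+\tau)\ge\frac12(1+\sqrt\tau)^L\ge2^{L\sqrt\tau-1}$.

Take $L=\lceil C_1\tau^{-1/2}\log(1/\varepsilon)\rceil$ with $C_1$ large enough. Then
$$\operatorname{Re}\Big(\sum F(\zeta_{yl})-\sum F(\zeta'_{yl})\Big)\ge F(1)-2C/\varepsilon\ge1.\tag{4}$$

*Step 3: comparison.* The polynomial $F$ has degree at most $(K+1)L+2$ and no terms of degree below two. Its coefficients have modulus at most $5^L$, because $|F|\le5^L$ on the unit circle. So (3) and (4) imply
$$1\le\delta\exp\!\big(CR+CL\log(2/s)\big).$$
Finally, $L\le C\sqrt s\,\varepsilon^{-1/3}\log(1/\varepsilon)$, and $\sqrt s\log(2/s)$ is bounded on $(0,1]$. ∎

**Completing the proof.** With $R$ as in Lemma 5, let $\hat p^j$ minimize $\|\Phi_p-\hat\Phi_j\|_R$ over the simplex. Set
$$\hat R(h)=1-\sum_j\hat\mu_j\|\hat p^j\|_\infty .$$
The triangle inequality gives $\|\Phi_{\hat p^j}-\Phi_{p^j}\|_R\le2\|\hat\Phi_j-\Phi_{p^j}\|_R$. By Lemma 5,
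$$|\hat R(h)-R^\circ(h)|\le\varepsilon+2\exp\!\big(C\varepsilon^{-1/3}\log(1/\varepsilon)\big)\operatorname{Err}_R(h).$$
Apply Lemma 2 and absorb $e^{2BR}$ into the exponential. ∎

## Appendix D. Proof of Theorem 3

### D.1 The exponent 1/3

**Proof idea.** We find two compositions whose largest entries differ by order $D^{-3}$, while their fluctuations have laws within $e^{-\Omega(D)}$ of each other.

Let $D=\lfloor(4\varepsilon)^{-1/3}\rfloor$, which is at least $4$ for small $\varepsilon_0$. Let $b$ and $b'$ list the following numbers in decreasing order, for $0\le l<D$:
$$\frac{1+\cos(2\pi l/D)}D\qquad\text{and}\qquad\frac{1+\cos((2l+1)\pi/D)}D .$$
A trigonometric polynomial of degree below $D$ has the same average over any $D$ equally spaced points. Hence $b$ and $b'$ are probability vectors with equal power sums of all orders below $D$. Moreover, $b_1=2/D$, $b'_1\ge1/D$ and $b_1-b'_1\ge2/D^3$.

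**The fluctuations are close.** Let $\Lambda,\Lambda'$ be the laws of $\sum_lb_lA_l$ and $\sum_lb'_lA_l$, where the $A_l$ are i.i.d. from $\nu$. Their characteristic functions are $\Phi_b(it)$ and $\Phi_{b'}(it)$.

The $r$-th Taylor coefficient of $\log\phi$ has modulus at most $C(2/r_0)^r$. For $|t|\le r_0D/8$, every argument $b_lt$ or $b'_lt$ has modulus at most $r_0/4$. The terms of order below $D$ cancel, so the two logarithms differ by at most $CD2^{-D}$. Both have nonpositive real part, so the characteristic functions differ by at most the same amount.

Since $\nu$ has a bounded density, $\phi(it)$ is square integrable and $\theta=\sup_{|t|\ge r_0/8}|\phi(it)|<1$. Each of $b,b'$ has at least $\lfloor D/2\rfloor$ entries of size at least $1/D$. Therefore
$$\int_{|t|>r_0D/8}|\Phi_b(it)|^2dt\le\theta^{D-3}D\int_{\mathbb R}|\phi(it)|^2dt,$$
and likewise for $b'$. Plancherel's theorem and Cauchy–Schwarz on $[0,B]$ now give
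$$\operatorname{TV}(\Lambda,\Lambda')\le Ce^{-c_2D}\tag{5}$$
for some $c_2>0$.

**The two targets.** Let $x=(x_1,x_2)$ be uniform on $\{0,1\}^2$. Take four disjoint ordered blocks of $D$ classes, $U_0,U_1,V_0,V_1$. Under $\mathcal T_1$, the posterior at $x$ is $b/2$ on $U_{x_1}$ and $b'/2$ on $V_{x_2}$. Under $\mathcal T_2$, exchange $b$ and $b'$.

Let $h_1(x)$ be the first class of $U_{x_1}$, and let $h_2(x)$ be the first class of $V_{x_2}$. Given a prediction of either classifier, the predicted class is the most likely in its block and has probability at least $1/(2D)$. Every class in another block has probability at most $b_1/4=1/(2D)$. So both classifiers are correctly named. On each target, the better one has accuracy $b_1/2$.

The accuracies of any classifier on the two targets sum to at most $(b_1+b'_1)/2$. Its two excess risks are therefore nonnegative and sum to at least $D^{-3}$.

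On both targets, $Q$ is the same function of $4m$ independent block sums, each with law $\Lambda$ or $\Lambda'$. By (5), the two laws of $Q$ are within $4mCe^{-c_2D}\le\frac12$ in total variation, once $c$ and $\varepsilon_0$ are small enough. The two expected excess risks thus sum to at least $1/(2D^3)$. One of them is at least $1/(4D^3)\ge\varepsilon$. ∎

### D.2 The factor log k

**Proof idea.** We choose a self-similar posterior, so that each batch carries a bounded amount of information even at infinite precision.

Let $Y_1,Y_2,\dots$ be independent and uniform on $[k]$. With $e_y$ the point mass at $y$, put
$$p=(1-\eta)\sum_{l\ge1}\eta^{l-1}e_{Y_l}.$$
Fix the ratios and let $W=(\langle\alpha_i,p\rangle)_{i\le m}$. We claim that
$$I(Y_l;W)\le m\log(1/\eta)\qquad\text{for every }l.\tag{6}$$

Given $Y_1$, the vector $W$ is a translate of $\eta W'$, where $W'$ has the law of $W$. Let $G$ be an independent standard Gaussian in $\mathbb R^m$, and write $\mathsf h$ for differential entropy. For $t>0$,
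$$\begin{aligned}I(Y_1;W+tG)&=\mathsf h(W+tG)-\mathsf h(\eta W+tG)\\&=\mathsf h(W+tG)-\mathsf h(W+(t/\eta)G)+m\log(1/\eta)\\&\le m\log(1/\eta),\end{aligned}$$
because adding independent noise does not decrease entropy. Mutual information is lower semicontinuous, so letting $t\to0$ proves (6) for $l=1$. For larger $l$, independence and self-similarity give
$$I(Y_l;W)\le I(Y_l;W\mid Y_1,\dots,Y_{l-1})=I(Y_1;W).$$

By Fano's inequality, any guess based on $W$ equals $Y_l$ with probability at most
$$\beta=\frac{m\log(1/\eta)+\log2}{\log k}.$$
Averaging over $l$ with the weights $(1-\eta)\eta^{l-1}$ gives $\mathbb E\max_y\mathbb E[p_y\mid W]\le\beta$.

Now let $x$ be uniform on $\mathcal X$. Give each $x$ an independent copy $p(x)$ as its posterior, drawn independently of the ratios. The Bayes risk is at most $\eta$. The learner's data are determined by the ratios and the vectors $W(x)$.

Condition on these and on the learner's randomness. Then $\hat h$ is fixed and the $p(x)$ remain independent. Hoeffding's maximal inequality over the $k^k$ renamings gives
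$$\mathbb E[1-R^\circ(\hat h)]=\mathbb E\max_\sigma\frac1{|\mathcal X|}\sum_xp_{\sigma(\hat h(x))}(x)\le\beta+\sqrt{\frac{k\log k}{2|\mathcal X|}} .$$
Choose $\mathcal X$ so that the last term is at most $(1-\log2)/\log k$. The bound holds on average over the random target, and hence for some fixed target. ∎

## Appendix E. Proofs of Proposition 4 and Corollary 5

**Proof of Proposition 4.** We may assume $\rho\le1$. Let $\kappa_r$ be the $r$-th cumulant of $\nu$. By (2), the $r$-th cumulant of $\langle\alpha_i,p\rangle$ is $\kappa_r\|p\|_r^r$. A cumulant is a polynomial in the first $r$ moments, so Cauchy's estimate gives
$$\big|\hat\kappa_r(j)-\kappa_r\|p^j\|_r^r\big|\le C\sup_{|z|\le1}|\hat\Phi_j(z)-\Phi_{p^j}(z)| .$$
Put $J(h)=1-\sum_j\mu_j\|p^j\|_r$. Subadditivity of $t\mapsto t^{1/r}$, Jensen's inequality and Lemma 2 yield
$$\mathbb E\sup_h\big||\kappa_r|^{-1/r}\hat V_r(h)-(1-J(h))\big|\le C\rho^{1/r}.$$
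Hence $\mathbb EJ(\hat h)\le\inf_hJ(h)+2C\rho^{1/r}$. Every probability vector satisfies
$$\|p\|_\infty\le\|p\|_r\le\|p\|_\infty^{1-1/r}\le(1-1/r)\|p\|_\infty+1/r .$$
Thus $(1-1/r)R^\circ\le J\le R^\circ$, which proves the claim. ∎

**Proof of Corollary 5.** The uniform bounds of Theorems 1 and 2 give
$$\mathbb ER^\circ(\hat h)\le\inf_hR^\circ(h)+2\mathcal E\le\inf_hR_{\mathcal T}(h)+2\mathcal E .$$
This proves (b).

For (a), fix $\hat h$. Let $M_{yj}=\mathcal T(Y=y,\hat h(X)=j)$, and let $\hat M$ be its empirical version on the labeled examples. Plurality voting gives
$$R_{\mathcal T}(\hat\sigma\circ\hat h)-R^\circ(\hat h)\le2\sum_j\|\hat M_{\cdot j}-M_{\cdot j}\|_2 .$$
The expectation of the right side is at most $2\sum_j\sqrt{\mu_j/n_0}\le2\sqrt{k/n_0}$. ∎
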